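# The Worst-Case Growth of Gaussian Elimination with Randomized Complete Pivoting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian elimination with randomized complete pivoting (GERCP) selects all of its pivot columns from a single Gaussian sketch with $r$ rows. It is designed to imitate $\ell_2$ complete pivoting (GE2CP). In this paper, we ask how its worst-case growth factor $\rho$ depends on $r$, and show that
$$\log_2\rho=\tfrac14\log_2^2 n-\tfrac1{16}\log_2^2 r+o(\log^2 n),\qquad 1\le r\le n .$$
The upper bound holds with high probability for every matrix. The lower bound is attained with high probability by a matrix fixed before the sketch is drawn. For GE2CP, the worst-case growth is $n^{(3/16+o(1))\log_2 n}$. Thus a sketch with logarithmically many rows has the same exponent as a sketch with one row, and matching GE2CP takes $n^{1-o(1)}$ rows. In the worst case, both methods exceed the growth of complete pivoting by a superpolynomial factor.

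## 1. Background and Motivation

A dense linear system $Ax=b$ with $A\in\mathbb R^{n\times n}$ is usually solved by LU factorization, and the backward error bound is proportional to the element growth during elimination. Partial pivoting is cheap but allows growth $2^{n-1}$. Complete pivoting (GECP) keeps the growth quasi-polynomial [13], but searches the whole Schur complement at every step.

Melgaard and Gu [10] proposed two alternatives. GE2CP takes the column of largest $\ell_2$ norm and then the largest entry of that column. GERCP does the same, but reads the column norms from a sketch $\Omega A$, where $\Omega\in\mathbb R^{r\times n}$ is Gaussian. The sketch is formed once and then updated, so the overhead is $O(rn^2)$. Their experiments show behavior close to that of GECP. Their analysis asserts that once $r$ is of order $\log n$, every pivot column is within a constant factor of the longest column. If so, there would be little reason to take $r$ larger, and no guarantee for smaller $r$.

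In this paper, we ask what the sampling dimension $r$ really buys in the worst case. For $r=n^{\theta+o(1)}$ with $0\le\theta\le1$, we prove that the worst-case growth of GERCP is
$$n^{\left(\frac14-\frac{\theta^2}{16}+o(1)\right)\log_2 n},$$
and that GE2CP corresponds to $\theta=1$. The growth bound announced in [10] is therefore true for large $n$, with a smaller exponent, even when $r=1$. The norm preservation lemma used there to derive it is false. A fixed matrix can use the early pivot decisions to build a vector that the sketch greatly overestimates, and then use that vector to dictate the later pivots.

Linear sketches are known to be vulnerable to an adversary who observes their answers [2, 9]. We borrow from that work the idea of accumulating many small correlations with the sketch. Here nobody observes anything, and the elimination itself carries out the attack.

Section 2 fixes notation and reviews the known bounds. Section 3 proves the upper and lower bounds. The appendix proves one technical lemma. All results are asymptotic and concern exact arithmetic and worst-case inputs. They do not conflict with the experiments in [10].

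## 2. The Setup and Background

### 2.1. Notation

We use Matlab notation for submatrices. We write $\|B\|_{1,\infty}$ for the largest modulus of an entry of $B$, $\lg$ for $\log_2$, and $\ln^+x$ for $\max(0,\ln x)$. Schur complements are padded with zeros so that they remain $n\times n$.

**Algorithm 2.1 (Gaussian Elimination with Sketched Column Pivoting).**

> **Input:** invertible $A\in\mathbb R^{n\times n}$ and $\Omega\in\mathbb R^{r\times n}$.
>
> **set** $S_1=A$; **for** $k=1,\dots,n$ **do**
> 1. **select** $j$ maximizing $\|\Omega S_k(:,j)\|_2$;
> 2. **select** $i$ maximizing $|S_k(i,j)|$;
> 3. **compute** $S_{k+1}=S_k-S_k(:,j)S_k(i,:)/S_k(i,j)$.

Ties are broken arbitrarily. GE2CP is the case $\Omega=I$. GERCP, in the scalar form of [10], is the case of independent $\mathcal N(0,1)$ entries. We call an execution *nondegenerate* if $\Omega S_k\ne0$ for all $k\le n$. This always holds for GE2CP. It holds almost surely for GERCP, because $A$ has finitely many Schur complements.

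The *element growth factor* is
$$\rho=\max_k\|S_k\|_{1,\infty}/\|A\|_{1,\infty}.$$
The column growth factor of [10] is within a factor $\sqrt n$ of $\rho$, so our growth estimates apply to it as well.

In the upper bounds we scale $A$ so that $\|A\|_{1,\infty}=1$. We label rows and columns in pivot order, permuting the columns of $\Omega$ along with the rows of $A$. Then $A=LU$, and we put
$$\ell_k=L(:,k),\qquad U_k=U(k,:),\qquad p_k=|U(k,k)|,\qquad u_k=\max_j|U(k,j)| .$$
We have $S_k-S_{k+1}=\ell_kU_k$ and $S_{n+1}=0$. Step 2 gives $\|\ell_k\|_\infty\le1$. Hence $\rho\le2^{n-1}$ and $\max_ku_k\le\rho\le n\max_ku_k$.

Throughout, $\epsilon\in(0,1/20)$ is fixed and $n$ is sufficiently large in terms of $\epsilon$. The letter $C$ denotes constants depending only on $\epsilon$, which may change between occurrences. Constants in $O(\cdot)$ are absolute.

### 2.2. Useful Preliminary Tools

#### 2.2.1. Tools from Matrix Analysis

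Let $\operatorname{vol}(X)=\sqrt{\det X^TX}$. Fischer's inequality states that $\operatorname{vol}([X\ Y])\le\operatorname{vol}(X)\operatorname{vol}(Y)$. By interlacing, adding a matrix of rank $\nu$ increases the number of singular values above any threshold by at most $\nu$. We also need the following case of Rotfel'd's inequality.

**Theorem 2.1 (Rotfel'd [3, §IV.2]).** For $\beta>0$, the function $X\mapsto\sum_i\ln(1+\sigma_i(X)/\beta)$ is subadditive on square matrices of a given size.

#### 2.2.2. Tools from Probability Theory

**Lemma 2.2 (Standard tail bounds).** Let $\Omega\in\mathbb R^{r\times n}$ and $g\in\mathbb R^r$ be standard Gaussian, with $r\le n$, and let $t>0$.

1. $\mathbb P(\|\Omega\|_2>3\sqrt n)\le e^{-n/2}$ and $\mathbb P(\|g\|_2>\sqrt r+t)\le e^{-t^2/2}$.
2. $\mathbb P(\|g+x\|_2\le t\sqrt r)\le(t\sqrt e)^r$ for every fixed $x$.
3. If $z$ is uniform on the unit sphere of $\mathbb R^h$ and $\|x\|_2\le1$, then $\mathbb P(|z^Tx|>t)\le2e^{-ht^2/2}$.

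Part 1 is in [5] and part 3 is in [1]. Part 2 follows by multiplying the volume of the ball by the maximum of the Gaussian density.

### 2.3. Known Growth Bounds

The following table lists the coefficient of $\lg^2n$ in the known upper bounds on $\lg\rho$, together with the values proved here.

| Strategy | Source | Coefficient |
|---|---|---|
| Complete | Wilkinson [13] | at most $0.174$ |
| Complete | Bisain, Edelman and Urschel [4] | at most $0.145$ |
| Rook | Foster [7] | at most $0.520$ |
| GE2CP, and asserted for GERCP | Melgaard and Gu [10] | at most $0.347$ |
| GE2CP | Theorem 3.8 | exactly $3/16$ |
| GERCP with $r=n^{\theta+o(1)}$ | Theorem 3.8 | exactly $1/4-\theta^2/16$ |

Shah and Urschel [11] recently proved that quasi-polynomial growth does occur under complete and rook pivoting. We know of no earlier superpolynomial lower bound for GE2CP or GERCP. The analyses of approximate complete pivoting in [8, 12] assume a lower bound on the quality of the pivots, which is the point at issue for a reused sketch.

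Our upper bounds build on three earlier ideas. Wilkinson [13] writes a product of pivots as a determinant. Foster [7] selects pivots by size and subtracts the remaining rank-one terms. Bisain, Edelman and Urschel [4] estimate the determinant of a bounded matrix plus a matrix of low rank.

## 3. Growth of GERCP and Main Results

The central parameter is
$$m=n/\sqrt r ,$$
with $m=\sqrt n$ for GE2CP. Informally, halving the number $h$ of large steps can raise their size by a factor of about $\sqrt{\min(h,m)}$, and by no more. Summing logarithms over all halvings gives
$$\Gamma:=\tfrac14\lg^2m+\tfrac12\lg m\,\lg(n/m)=\tfrac14\lg^2n-\tfrac1{16}\lg^2r. \tag{3.1}$$
Section 3.1 proves the limit $\sqrt h$, and Section 3.2 proves the limit $\sqrt m$. Sections 3.3 and 3.4 show that both are attained.

### 3.1. A Bound Valid for Every Sketch

In this subsection we consider any nondegenerate execution of Algorithm 2.1.

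**Lemma 3.1 (One extra column).** Let $W=\{a,\dots,b\}$ consist of $w$ steps. There is a set $J\subseteq\{a,\dots,\min(b+1,n)\}$ of size $w$ such that $U(W,J)$ is invertible and
$$\|U(W,J)^{-1}U(W,:)\|_{1,\infty}\le2^w(w+1)!.$$

**Remark 3.1.** For $w=1$, the lemma says that row $k$ of $U$ has an entry of modulus at least $u_k/4$ in column $k$ or $k+1$. Thus any sketch enforces an approximate form of rook pivoting, delayed by one step.

*Proof.* If $b=n$, take $J=W$. Otherwise let $V$ have rows $V_k=U_k/U(k,k)$, and put
$$\Psi_k=\Omega S_k,\qquad \phi_k=\Psi_k(:,k),\qquad \psi_k=\|\phi_k\|_2>0 .$$
Every column of $\Psi_k$ has norm at most $\psi_k$, and $\Psi_k-\Psi_{k+1}=\phi_kV_k$. Choose $t\in\{a,\dots,b+1\}$ minimizing $\psi_t$.

For $a\le k<t$, the row $\psi_k^{-2}\phi_k^T(\Psi_k-\Psi_t)$ equals $V_k$ plus a combination of the $V_i$ with $k<i<t$. Its entries have modulus at most $2$. For $t\le k\le b$, the row $\psi_k^{-2}\phi_k^T(\Psi_t-\Psi_{k+1})$ equals $V_k$ plus a combination of the $V_i$ with $t\le i<k$. Its entries have modulus at most $2\psi_{k+1}/\psi_k$. Passing to these rows is a transformation of determinant one. Therefore every $w\times w$ minor of $V(W,:)$ has modulus at most $w!\,2^w\psi_{b+1}/\psi_t$.

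Next let $z$ be the vector supported on $\{a,\dots,b+1\}$ with $V(W,:)z=0$ and $z_{b+1}=1$. Then $\Psi_tz=\Psi_{b+1}z=\phi_{b+1}$, so $\|z\|_1\ge\psi_{b+1}/\psi_t$. Since $\det V(W,W)=1$, the $w+1$ coordinates of $z$ are, up to sign, the maximal minors of $V(W,a:b+1)$. Some $J$ therefore satisfies
$$|\det V(W,J)|\ge\frac{\psi_{b+1}}{(w+1)\psi_t}.$$
Cramer's rule completes the proof. ∎

Applying this lemma to blocks of constant length gives an expansion in which almost all terms have bounded triangular factors on both sides. The proof is in the appendix.

**Lemma 3.2 (Triangular expansion).** There are a set $\mathcal E$ of steps and at most $n$ numbers $s_t>0$ such that
$$A=\sum_ts_tf_tg_t^T+\sum_{k\in\mathcal E}\ell_kU_k ,$$
and the following hold for all $\tau>0$.

1. $\|f_t\|_\infty,\|g_t\|_\infty\le C$. There are distinct rows $i_t$ and distinct columns $j_t$ with $|f_t(i_t)|=|g_t(j_t)|=1$ and $f_t(i_{t'})=g_t(j_{t'})=0$ for $t'<t$.
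2. $\#\{t:s_t>C\tau\}\le C\,\#\{k:u_k>\tau\}$, and $\max_ku_k\le C\max_ts_t$.
3. $\#\{k\in\mathcal E:u_k>C\tau\}\le\epsilon\,\#\{t:s_t>\tau\}$.

**Proposition 3.3 (Growth from few large rows).** Let $\tau_0\ge1$ and $1\le h\le n$. If at most $h$ steps have $u_k>\tau_0$, then
$$\lg\rho\le\lg\tau_0+\tfrac14\lg^2h+O(\epsilon)\lg^2n .$$

*Proof.* Put $F(\tau)=\sum_t\ln(1+s_t/\tau)$, and let $C_0\ge1/\epsilon$ be a valid constant in Lemma 3.2. Suppose that $\tau\ge1$ and $z\ge\max(1,F(\tau))$, and set $\tau'=C_0\tau\sqrt{2z}$. We claim that
$$F(\tau'/\epsilon)\le(\tfrac12+3\epsilon)z. \tag{3.2}$$

Let $I=\{t:s_t>\tau'\}$ and $\mu=|I|$, so that $\mu\le z/\ln2\le2z$. Suppose first that $\mu\ge1$. Restrict the identity
$$\sum_{t\in I}s_tf_tg_t^T=A-\sum_{t\notin I}s_tf_tg_t^T-\sum_{k\in\mathcal E}\ell_kU_k$$
to the rows $i_t$ and columns $j_t$ with $t\in I$. By part 1 of Lemma 3.2, the left side has determinant $\pm\prod_{I}s_t$. Apply Theorem 2.1 with $\beta=C_0^2\mu\tau$. The terms on the right contribute as follows.

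- A term with $t\notin I$ has rank at most one and norm at most $C_0^2\mu s_t$. It contributes at most $\ln(1+s_t/\tau)$.
- The terms from $\mathcal E$ contribute at most $\sum_{\mathcal E}\ln(1+u_k/(C_0\tau))$. By part 3 of Lemma 3.2, this is at most $\epsilon F(\tau)$.
- The singular values of the submatrix of $A$ sum to at most $\mu^{3/2}$. It contributes at most $\mu^{3/2}/\beta\le\epsilon z$.

Consequently
$$\sum_{t\in I}\ln(s_t/\beta)\le\sum_{t\notin I}\ln(1+s_t/\tau)+2\epsilon z .$$
Add $\sum_I\ln(s_t/\tau)$ to both sides and use $\beta\tau\le\tau'^2$. This gives
$$\sum_t\ln^+(s_t/\tau')\le(\tfrac12+\epsilon)z,$$
which also holds when $\mu=0$. Considering $s\le\tau'$ and $s>\tau'$ separately, one checks that
$$\ln(1+\epsilon s/\tau')\le\ln^+(s/\tau')+2\epsilon\ln(1+s/\tau).$$
Summing over $s=s_t$ proves (3.2).

Iterate (3.2) with $z_j=(\frac12+3\epsilon)^jz$ until $z_j<1$. Round $j$ multiplies the threshold by $C\sqrt{z_j}$. At the end $F<1$, so every $s_t$ is at most twice the threshold. Hence
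$$\lg\rho\le\lg\tau+\left(\tfrac14+O(\epsilon)\right)\lg^2z+C\lg(nz). \tag{3.3}$$

Since $s_t\le C2^n$, we may first take $\tau=1$ and $z=Cn^2$. This yields
$$\ln\rho\le C\ln^2n. \tag{3.4}$$
Now take $\tau=C_0n\tau_0$. The terms with $s_t\le C_0\tau_0$ contribute at most $1$ in total to $F(\tau)$. There are at most $C_0h$ other terms, and by (3.4) each contributes at most $C\ln^2n$. So (3.3) applies with $z=Ch\ln^2n$, which gives the result. ∎

### 3.2. Column Pivot Quality for a Gaussian Sketch

A reused sketch need not preserve column norms. The next lemma is what we use in place of that property.

**Lemma 3.4 (Column control modulo a subspace).** Fix $A$ and $r\le n$. With probability at least $1-2e^{-n/2}$, there is a subspace $H$ with $\dim H\le6m\ln n$ such that GERCP satisfies
$$\operatorname{dist}(S_k(:,j),H)\le14\,m\,p_k\qquad\text{for all }k,j. \tag{3.5}$$
For GE2CP, (3.5) holds with $H=\{0\}$ and $m=\sqrt n$.

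*Proof.* The last statement follows from $\|S_k(:,k)\|_2\le\sqrt n\,p_k$. For GERCP, let $d=\lceil5n\ln n/r\rceil\le6m\ln n$. If $d\ge n$, take $H=\mathbb R^n$. Suppose that $d<n$, and use the original row labels.

Each of the at most $(n!)^2$ pivot sequences determines at most $n^2$ columns of Schur complements. So there are at most $n^{4n}$ lists $v_1,\dots,v_d$ of columns coming from a common sequence. These lists do not depend on $\Omega$. Put $\delta_i=\operatorname{dist}(v_i,\operatorname{span}(v_1,\dots,v_{i-1}))$, and call a list *hidden* if
$$\|\Omega v_i\|_2<e^{-3/2}\sqrt r\,\delta_i\qquad\text{for all }i .$$
Given $\Omega v_1,\dots,\Omega v_{i-1}$, the vector $\Omega v_i$ is Gaussian with covariance $\delta_i^2I$. By part 2 of Lemma 2.2, a fixed list is hidden with probability at most $e^{-rd}\le n^{-5n}$. With the stated probability, therefore, no list is hidden and $\|\Omega\|_2\le3\sqrt n$.

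Start with $H=\{0\}$. While some column $v$ of the actual execution has $\|\Omega v\|_2<e^{-3/2}\sqrt r\operatorname{dist}(v,H)$, add $v$ to $H$. This stops after fewer than $d$ additions. Then
$$\operatorname{dist}(S_k(:,j),H)\le e^{3/2}r^{-1/2}\|\Omega S_k(:,k)\|_2\le3e^{3/2}m\,p_k ,$$
and $3e^{3/2}<14$. ∎

Columns can remain large inside $H$ for a long time without being selected, so the large steps need not be consecutive. We therefore count them over the whole execution.

**Proposition 3.5 (Counting large rows).** Let $\sqrt n\le m\le n$. Suppose that a nondegenerate execution satisfies (3.5) with $\dim H\le6m\ln n$. Then there is $\tau_0\ge1$ with
$$\lg\tau_0\le\tfrac12\lg m\,\lg(n/m)+O(\epsilon)\lg^2n$$
such that at most $m\,n^{O(\epsilon)}$ steps have $u_k>\tau_0$.

*Proof.* **Step 1: shrinking $H$.** Let $P$ act as the identity on $H^\perp$ and as multiplication by $\eta=1/(\sqrt n\,\rho)$ on $H$. Put $x_k=\ln^+p_k$ and $x_{n+1}=0$, and note that $x_1=0$. By (3.5),
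$$\|PS_k(:,j)\|_2\le15m\,e^{x_k}. \tag{3.6}$$

For a set $X$ of steps, define its *defect* by
$$\Delta(X)=\max_{X'\subseteq X}\big(-\ln\operatorname{vol}(PL(:,X'))\big)\ge0,$$
where the empty matrix has volume one. Since $L(X',X')$ is unit triangular, $\operatorname{vol}(L(:,X'))\ge1$, and so $\operatorname{vol}(PL(:,X'))\ge\eta^{\dim H}$. For pairwise disjoint sets $X_i$, Fischer's inequality and (3.4) give
$$\sum_i\Delta(X_i)\le D:=\dim H\cdot\ln(1/\eta)\le Cm\ln^3n. \tag{3.7}$$

The matrix $P[\ell_k\ \ S_k(:,k+1)]$ has volume $p_{k+1}\operatorname{vol}(P[\ell_k\ \ \ell_{k+1}])$. Bounding this volume by the product of the column norms gives
$$x_{k+1}\le x_k+\ln(15m\sqrt n)+\Delta(\{k,k+1\})\qquad(k<n). \tag{3.8}$$

For $\lambda\ge0$, a *$\lambda$-run* is a maximal interval $W=\{a+1,\dots,b-1\}$ on which $x_k>\lambda$. We call $a$ its *predecessor*, and put
$$W^*=W\cup\{a\},\qquad R_W=S_a-S_b=\sum_{k\in W^*}\ell_kU_k .$$
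Distinct $\lambda$-runs have disjoint sets $W^*$. By (3.6), the columns of $PR_W$ have norm at most $30me^\lambda$.

Set $K=\lceil\epsilon^{-1/\epsilon}\rceil$ and $\gamma=\frac12\ln m+3\epsilon\ln n$. Call a run *good* if $\Delta(W^*)\le|W|$ and $|W|\ge K^2/\epsilon$.

**Step 2: one good run.** Let $W$ be a good $\lambda$-run, and put $\lambda'=\lambda+\gamma$. Let $I$ be the union of the $\lambda'$-runs in $W$ of length at least $|W|/K$. We show that
$$\sum_{k\in I}(x_k-\lambda')\le\tfrac12\sum_{k\in W}(x_k-\lambda). \tag{3.9}$$
We may assume that $\mu=|I|>0$. Then $|W|\le K\mu$ and $K\le\epsilon\mu$.

For $t\in[\lambda,\lambda']$, at most $K$ of the $t$-runs $W'$ meet $I$. Let $M_t$ be the sum of $PR_{W'}(:,I)$ over these runs, and put $M=M_{\lambda'}$. We have $\|M_t\|_F\le30Kme^t\sqrt\mu$. With $\beta=30Km/\sqrt\epsilon$, it follows that at most $\epsilon\mu$ singular values of $M_t$ exceed $\beta e^t$. Comparing the rank-one terms of the two sums gives
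$$\operatorname{rank}(M_t-M)\le\nu(t)+K,\qquad\nu(t)=\#\{k\in W\setminus I:x_k>t\}.$$

Let $N(t)$ be the number of singular values of $M$ above $\beta e^t$. By interlacing, $N(t)\le\nu(t)+2\epsilon\mu$ on $[\lambda,\lambda']$. The bound on $\|M\|_F$ gives $N(t)\le\epsilon\mu$ for $t\ge\lambda'$, and $N(t)=0$ for $t\ge\lambda'+\frac12\ln n$. Hence
$$\begin{aligned}\ln\operatorname{vol}(M)&\le\mu(\lambda+\ln\beta)+\int_\lambda^\infty N(t)\,dt\\&\le\mu(\lambda+\ln\beta+4\epsilon\ln n)+\sum_{k\in W\setminus I}(x_k-\lambda).\end{aligned}$$

For a lower bound, let $Q\subseteq W^*$ be the set of predecessors of the runs forming $I$. Then
$$M=PL(:,Q)U(Q,I)+PL(:,I)U(I,I).$$
Fischer's inequality and column operations give
$$n^{K/2}\operatorname{vol}(M)\ge\operatorname{vol}([PL(:,Q)\ \ M])=\operatorname{vol}(PL(:,Q\cup I))\prod_{k\in I}p_k\ge e^{-|W|}\prod_{k\in I}e^{x_k}.$$

Combining the two estimates,
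$$\sum_{k\in I}(x_k-\lambda)\le\sum_{k\in W\setminus I}(x_k-\lambda)+\mu(\ln\beta+K+5\epsilon\ln n).$$
The last term is at most $2\gamma\mu$ for large $n$. Adding $\sum_I(x_k-\lambda)$ to both sides yields (3.9).

**Step 3: all runs.** Put $T=\lceil\lg(n/m)\rceil$ and $\lambda_j=j\gamma$ for $0\le j\le T$. Call a $\lambda_j$-run *alive* if it is good and the runs containing it at levels $\lambda_0,\dots,\lambda_{j-1}$ are good. Define
$$Y_j=\sum_{W\text{ an alive }\lambda_j\text{-run}}|W|^\epsilon\sum_{k\in W}(x_k-\lambda_j).$$

Consider the $\lambda_{j+1}$-runs inside an alive $\lambda_j$-run $W$. By (3.9), those of length at least $|W|/K$ contribute to $Y_{j+1}$ at most half of what $W$ contributes to $Y_j$. The shorter ones have weight at most $K^{-\epsilon}|W|^\epsilon\le\epsilon|W|^\epsilon$. Thus $Y_{j+1}\le(\frac12+\epsilon)Y_j$. Since $Y_0\le n^{1+\epsilon}\ln\rho$, we obtain $Y_T\le m\,n^{O(\epsilon)}$.

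Now consider a step with $x_k>\lambda_T+C_1\ln n$, where $C_1$ is a sufficiently large constant depending on $\epsilon$. At most $Y_T$ such steps lie in alive $\lambda_T$-runs. Any other such step lies in a $\lambda_j$-run $W$ that is not good, for some $j\le T$.

If $\Delta(W^*)\le|W|<K^2/\epsilon$, then (3.8) gives $x_k\le\lambda_j+C\ln n$, which the choice of $C_1$ excludes. So $|W|<\Delta(W^*)$. By (3.7), such runs contain at most $D$ steps at each level. In total, at most $Y_T+(T+1)D$ steps have $x_k>\lambda_T+C_1\ln n$.

Finally, $P\ell_kU_k=P(S_k-S_{k+1})$ and (3.6) give
$$u_k\le15m\,e^{\Delta(\{k\})}(e^{x_k}+e^{x_{k+1}}).$$
By (3.7), at most $D$ steps have $\Delta(\{k\})>1$. The proposition follows with $\tau_0=30m\,n^{C_1}e^{\lambda_T+1}$. ∎

### 3.3. A Doubling Construction with a Steering Row

We build a matrix $B$ backwards from its last Schur complement. Alongside it we build a row $y$ whose largest entry always lies in the intended pivot column. Many copies of this row will force Algorithm 2.1 to follow the intended order.

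**Lemma 3.6 (Doubling construction).** Let $\sqrt n\le m\le n$. There are an $h\times h$ matrix $B$ with $h\le n/2$ and $\|B\|_2\le1$, a row $y$ with entries of modulus at most one, and an integer $k_0<h$ with the following properties.

Eliminate the first $k_0$ columns of $\binom By$ without pivoting. Write $\binom{B_k}{y_k}$ for the Schur complements and $p_k=B_k(k,k)$ for the pivots. For $k\le k_0$ we have $p_k>0$ and

1. $|B_k(i,k)|\le p_k/2$ for $i>k$;
2. $y_k(k)=p_k/2$, and $|y_k(j)|\le p_k/4$ for $j>k$;
3. $\|B_k\|_2\le mn^{-\epsilon}p_k$.

Moreover, $\lg\|B_{k_0+1}\|_{1,\infty}\ge\Gamma-O(\epsilon)\lg^2n$.

*Proof.* Put $\kappa(h)=n^{-\epsilon}\sqrt{\min(h,m)}$. We maintain an $h\times h$ matrix $B$, a row $y$, and numbers $s,p$ satisfying
$$\|B\|_2\le s,\qquad y=\tfrac p2e_1^T,\qquad0\le p\le s/\kappa(h). \tag{3.10}$$
Initially $h=\lceil n^{2\epsilon}\rceil$, $B=I$, $s=1$ and $p=0$. In particular $\kappa(h)\ge1$ throughout.

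For one round, write $\kappa=\kappa(h)$ and $\hat p=s/\kappa^2$. Apply part 3 of Lemma 2.2 to the rows of a Haar orthogonal matrix. A union bound gives an orthogonal $Q$ such that all entries of $Q$ and $BQ^T/s$ have modulus at most $\alpha=4\sqrt{\ln n/h}$. Note that $\kappa\alpha\le4n^{-\epsilon}\sqrt{\ln n}$, which tends to zero. Put
$$X_0=\hat p\kappa Q,\qquad Y_0=-\kappa BQ^T/s,$$
so that $Y_0X_0=-B$.

Split the rows of $X_0$ into consecutive groups of size $b=\lceil1/\epsilon\rceil$, allowing a shorter last group. After each group, insert the negative of its sum as a new row. Finally append the row $-pe_1^T$. Call the result $X$, and let $t=h+\lceil h/b\rceil+1$ be its number of rows. Obtain $Y$ from $Y_0$ by inserting zero columns in the corresponding positions. Then $YX=-B$, and the rows of $X$ sum to $-2y$.

Let $G$ be the $t\times t$ matrix with $1$ on the diagonal and $-1$ on the superdiagonal, and let $\mathbf e$ be the vector of ones. Define
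$$\begin{pmatrix}\hat B\\\hat y\end{pmatrix}:=\begin{pmatrix}\hat pG&X\\\hat pYG&0\\\frac{\hat p}2e_1^T&0\end{pmatrix}=\begin{pmatrix}I\\Y\\\frac12\mathbf e^T\end{pmatrix}\begin{pmatrix}\hat pG&X\end{pmatrix}+\begin{pmatrix}0&0\\0&B\\0&y\end{pmatrix}.$$
The right side shows that the first $t$ pivots equal $\hat p$ and that they leave the Schur complement $\binom By$. We check the three properties for these $t$ steps.

Property 1 holds because the entries of $Y$ have modulus at most $\kappa\alpha$.

At step $k\le t$, the last row equals
$$\Big(\tfrac{\hat p}2e_k^T,\ \ -\tfrac12\sum_{i<k}X(i,:)\Big).$$
After cancellation, the sum contains at most $b$ rows of $X_0$. Its entries are at most $b\kappa\alpha\hat p\le\hat p/2$ in modulus, which proves property 2.

We have $\|G\|_2\le2$, $\|Y\|_2\le\kappa$ and $\|X\|_2\le\sqrt{b+1}\,\kappa\hat p+p\le C\kappa\hat p$. By the displayed factorization, each of these Schur complements of $\hat B$ has norm at most $C\kappa^2\hat p+s\le mn^{-\epsilon}\hat p$. This proves property 3.

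The same estimates give
$$\|\hat B\|_2\le\hat s:=C\kappa\hat p=Cs/\kappa ,$$
where we take $C\ge2$. The new order $\hat h=h+t$ satisfies $2h\le\hat h\le(2+2\epsilon)h$. Thus $\kappa(\hat h)\le2\kappa$, and (3.10) holds for the new data.

Repeat as long as $h\le n/6$. The number of rounds $R$ lies between $(1-O(\epsilon))\lg n$ and $\lg n$, and the order after $j$ rounds is at least $2^j$. The final value of $s$ therefore satisfies
$$\lg(1/s)\ge\sum_{j=0}^{R-1}\Big(\tfrac12\min(j,\lg m)-\epsilon\lg n-C\Big)\ge\Gamma-O(\epsilon)\lg^2n .$$
Let $k_0$ be the total number of columns added, so that the trailing block after $k_0$ steps is the initial identity matrix. Dividing $B$ and $y$ by $s$ completes the proof. ∎

### 3.4. A Fixed Matrix That Learns the Sketch

For a fixed vector $v$ with bounded entries, $\|\Omega v\|_2$ is typically $O(\sqrt{nr})$. The next lemma makes the elimination produce a vector with bounded entries for which it is of order $n$. From here on, rows keep their original labels. We write $\Omega=(\Omega_1\ \ \Omega_2)$, where $\Omega_1$ has $h$ columns.

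**Lemma 3.7 (Learning phase).** Let $B$ be $h\times h$ with $h\le n/2$ and $\|B\|_2\le n$. Let $y$ be a row of length $h$ with entries of modulus at most one, and put $q=\lfloor n/8\rfloor$. There is a singular $n\times n$ matrix $A$ with $\|A\|_{1,\infty}=3$ such that, for each $r\le n$, the following holds with probability $1-O(n^{-1/4})$.

The first $2q+1$ steps of GERCP have uniquely determined nonzero pivots. Apart from zero columns, they leave the matrix $n^{-8}\binom B{vy}$, where $v\in\mathbb R^{n-h}$ satisfies
$$\|v\|_\infty=\tfrac12,\qquad\|v\|_2=\tfrac12\sqrt q,\qquad\|\Omega_2v\|_2\ge q/8 .$$

*Proof.* Among the last $n-h$ rows, reserve $q$ triples of rows, with unit vectors $e_{i1},e_{i2},e_{i3}$. Reserve $q$ further rows, and let $c_0$ be supported on them with entries $(1,\frac12,\dots,\frac12)$. The columns of $A$ are:

- for each $i\le q$, the pair
$$c_i^+=3e_{i1}+2e_{i2}+2e_{i3}+c_0,\qquad c_i^-=2e_{i1}+3e_{i2}-2e_{i3}-c_0;$$
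- the column $n^{-4}c_0$;
- the $h$ *main columns* $n^{-8}\binom B{v_0y}$, where $v_0=\sum_ie_{i3}$;
- enough zero columns to make $A$ square.

**The effect of one pair.** Suppose that $c_i^+$ is selected before $c_i^-$. Its pivot row is $i1$, and $c_i^-$ becomes $\frac53(e_{i2}-2e_{i3}-c_0)$. When that column is selected, its pivot row is $i3$. The effect on the main columns is to replace $e_{i3}$ in $v_0$ by $\frac12(e_{i2}-c_0)$.

If $c_i^-$ is selected first, its pivot row is $i2$, and $c_i^+$ becomes $\frac53(e_{i1}+2e_{i3}+c_0)$. The second pivot row is again $i3$, and $e_{i3}$ is replaced by $-\frac12(e_{i1}+c_0)$.

These steps change neither the other pairs nor the column $n^{-4}c_0$. Pivoting on that column afterwards removes all multiples of $c_0$. What remains is $v=\sum_iv_i$, where $v_i=\frac12e_{i2}$ in the first case and $v_i=-\frac12e_{i1}$ in the second.

**The order of the steps.** The vector $c_0$ and the $4q$ possible paired columns are fixed vectors of norm at least $\sqrt q/2$. By Lemma 2.2, with probability $1-O(n^{-1/2})$ all their sketches have norm at least $1/n$, and $\|\Omega\|_2\le3\sqrt n$.

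On this event, the sketch of $n^{-4}c_0$ has norm between $n^{-5}$ and $3n^{-3}$. During these steps the main columns have norm at most $n^{-8}n^{3/2}$, so their sketches have norm at most $3n^{-6}$. Thus the $2q$ paired columns are selected first, and $n^{-4}c_0$ is next. Ties between paired columns have probability zero.

**The sketch of $v$.** Write $\omega_0=\Omega c_0$ and $\omega_{ij}=\Omega e_{ij}$, and put
$$g_i=\omega_{i1}+\omega_{i2},\qquad\xi_i=\omega_{i1}-\omega_{i2}+4\omega_{i3},\qquad z_i=2\omega_0+\xi_i .$$
Then $\|\Omega c_i^+\|_2^2-\|\Omega c_i^-\|_2^2=5g_i^Tz_i$. The sign of this quantity decides which member of the pair comes first. We use it to define $v_i$ for almost every $\Omega$, without conditioning on the event above. Then
$$\Omega_2v_i=\tfrac14\big(\operatorname{sign}(g_i^Tz_i)\,g_i+\omega_{i2}-\omega_{i1}\big).$$

By part 2 of Lemma 2.2, $\|\omega_0\|_2\ge n^{1/4}\sqrt r$ with probability $1-O(n^{-1/4})$. Condition on such a value of $\omega_0$, and write $\bar x=x/\|x\|_2$. The variables $\zeta_i=\bar\omega_0^T\Omega_2v_i$ are then independent, and $\mathbb E\zeta_i^2\le\frac12$. Since $g_i\sim\mathcal N(0,2I)$ is independent of $z_i$,
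$$\mathbb E\zeta_i=\frac{\mathbb E\,\bar\omega_0^T\bar z_i}{2\sqrt\pi}\ge\frac1{2\sqrt\pi}\Big(1-\frac{\mathbb E\|\xi_i\|_2}{\|\omega_0\|_2}\Big)\ge\frac{1-\sqrt{18}\,n^{-1/4}}{2\sqrt\pi}\ge\frac14 .$$
Here we used $\|\bar z_i-\bar\omega_0\|_2\le\|\xi_i\|_2/\|\omega_0\|_2$. Chebyshev's inequality gives $\|\Omega_2v\|_2\ge\sum_i\zeta_i\ge q/8$ with conditional probability $1-O(1/n)$. A union bound completes the proof. ∎

### 3.5. The Growth Factors of GE2CP and GERCP

**Theorem 3.8 (Worst-case growth).** For every $\delta>0$ there is $n_0$ such that the following hold for all $n\ge n_0$ and $1\le r\le n$.

(a) For every invertible $A\in\mathbb R^{n\times n}$, with probability at least $1-2e^{-n/2}$,
$$\lg\rho^{gercp}(A)\le\tfrac14\lg^2n-\tfrac1{16}\lg^2r+\delta\lg^2n .$$

(b) There is an invertible $A\in\mathbb R^{n\times n}$, not depending on $\Omega$, such that with probability at least $1-n^{-1/5}$,
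$$\lg\rho^{gercp}(A)\ge\tfrac14\lg^2n-\tfrac1{16}\lg^2r-\delta\lg^2n .$$

(c) For GE2CP, with the supremum taken over invertible $A\in\mathbb R^{n\times n}$,
$$\left(\tfrac3{16}-\delta\right)\lg^2n\le\sup_A\lg\rho^{ge2cp}(A)\le\left(\tfrac3{16}+\delta\right)\lg^2n .$$

(d) Every nondegenerate execution of Algorithm 2.1, with any $\Omega$, satisfies $\lg\rho\le(\frac14+\delta)\lg^2n$.

**Remark 3.2.** Since $3/16>\frac14\ln2$, both methods can exceed Wilkinson's upper bound for complete pivoting by a superpolynomial factor, whatever the value of $r\le n$. On the other hand, part (d) shows that GERCP almost surely has quasi-polynomial growth even on the exceptional event in part (a).

*Proof.* Choose $\epsilon$ small in terms of $\delta$. Part (d) is Proposition 3.3 with $\tau_0=1$ and $h=n$. For (a) and the upper bound in (c), Lemma 3.4 supplies the hypothesis of Proposition 3.5. Proposition 3.3 with $h=\min(n,mn^{O(\epsilon)})$ then gives $\lg\rho\le\Gamma+O(\epsilon)\lg^2n$, and (3.1) evaluates $\Gamma$.

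For the lower bounds, take $B$, $y$ and $k_0$ from Lemma 3.6. If $\|v\|_\infty\le1$, elimination without pivoting on $\binom B{vy}$ produces the matrices $\binom{B_k}{vy_k}$. Suppose that
$$\|\Omega_1B_k(:,j)\|_2<\tfrac18p_k\|\Omega_2v\|_2\qquad\text{for all }k\le k_0\text{ and all }j. \tag{3.11}$$
By property 2, the sketch of column $k$ then has norm greater than $\frac38p_k\|\Omega_2v\|_2$, while every other column has a sketch of norm less than this. By properties 1 and 2, the unique largest entry of column $k$ is in row $k$. So Algorithm 2.1 follows the natural order for $k_0$ steps, with uniquely determined pivots.

For GE2CP, take $m=\sqrt n$ and $v=\mathbf e\in\mathbb R^{n-h}$, and pad with zero columns. Property 3 and $\|v\|_2\ge\sqrt{n/2}$ imply (3.11).

For GERCP, take $m=n/\sqrt r$ and the matrix of Lemma 3.7. The vectors $B_k(:,j)$ are deterministic, and there are at most $n^2$ of them. By Lemma 2.2 and property 3, with probability at least $1-n^{-2}$ they all satisfy
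$$\|\Omega_1B_k(:,j)\|_2\le4\sqrt{r\ln n}\;mn^{-\epsilon}p_k=4n^{1-\epsilon}\sqrt{\ln n}\;p_k .$$
Together with $\|\Omega_2v\|_2\ge q/8$, this implies (3.11).

In both cases the growth reaches at least $\frac13n^{-8}\|B_{k_0+1}\|_{1,\infty}$. Its logarithm is at least $\Gamma-O(\epsilon)\lg^2n$.

It remains to make the matrix invertible. Take invertible matrices $A_j\to A$. For each successful $\Omega$, all the pivots used above are nonzero and uniquely determined. For large $j$, continuity shows that $A_j$ has the same initial pivot sequence and attains at least half the stated growth. This settles GE2CP. For GERCP, Fatou's lemma shows that the lower limit of the success probabilities of the $A_j$ is at least $1-O(n^{-1/4})$. Hence one fixed $A_j$ satisfies (b). ∎

**Corollary 3.9 (Failure of norm preservation).** For large $n$ and every $r\le n$, there is an invertible $A$ with the following property. With probability at least $1-n^{-1/5}$, at some step of GERCP the ratio of the largest column norm to the norm of the selected column is at least $\frac1{100}\sqrt{n/(r\ln n)}$.

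**Remark 3.3.** For $r$ of order $\log n$, this contradicts the lemma on randomized norm preservation in [10]. Its proof conditions on the pivot sequence and then applies a Gaussian tail bound. But the pivot sequence depends on $\Omega$, so $\Omega$ need not be Gaussian after this conditioning. The same step appears in the proof of [6, Lemma 4.1] for symmetric matrices.

*Proof.* Apply Lemma 3.7 with $y=(1,0)$ and $B=\operatorname{diag}(0,\zeta)$, where $\zeta=q/(40\sqrt{r\ln n})$. Two nonzero columns remain after the learning phase. Omitting their common factor $n^{-8}$, the first has norm $\sqrt q/2$ and a sketch of norm at least $q/8$. The second has norm $\zeta$, and with probability at least $1-n^{-2}$ its sketch has norm at most $4\sqrt{r\ln n}\,\zeta=q/10$. GERCP selects the first, and the ratio of norms is $\frac1{20}\sqrt{q/(r\ln n)}$. Perturb to an invertible matrix as in the preceding proof. ∎

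**Future Work.** Theorem 3.8 determines only the leading term of $\lg\rho$. The next term would show how much is gained by passing from $r=1$ to $r=O(\log n)$. We have not treated pivot blocks of size greater than one, the symmetric algorithm of [6], or floating point arithmetic.

## 4. Appendix

*Proof of Lemma 3.2.* Put $\nu=\lceil2/\epsilon\rceil$. Divide the steps into consecutive stretches of length $4\nu$, allowing a shorter last stretch. In each full stretch, mark one step with the smallest $u_k$. Let $\mathcal E$ be the set of marked steps, and call each maximal interval of unmarked steps a *block*. Every block has fewer than $8\nu$ steps.

For a block $W=\{a,\dots,b\}$, take $J$ from Lemma 3.1 and put
$$\hat L=L(:,W)L(W,W)^{-1},\qquad T=L(W,W)U(W,J),\qquad Z=U(W,J)^{-1}U(W,:).$$
Then $\sum_{k\in W}\ell_kU_k=\hat LTZ$. The entries of $L(W,W)^{-1}$, $\hat L$ and $Z$ are bounded by $C$, because the block has bounded length. Also $\hat L(W,:)=I$ and $Z(:,J)=I$. The rows of $\hat L$ and the columns of $Z$ with index less than $a$ vanish.

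Apply elimination with complete pivoting to the invertible matrix $T$. This gives $T=\sum_ts_t\xi_t\zeta_t^T$, where $s_t$ is the modulus of the $t$-th pivot. The vectors $\xi_t$ and $\zeta_t$ have entries of modulus at most one. They have modulus one at the pivot row $i_t\in W$ and the pivot column $j_t\in J$, respectively, and they vanish at the earlier pivot rows and columns.

Put $f_t=\hat L\xi_t$ and $g_t=Z^T\zeta_t$, and list the terms block by block. An earlier block $\{a',\dots,b'\}$ has its pivots in rows and columns of index at most $b'+1$. This is less than $a$, because step $b'+1$ is marked. Part 1 follows.

Within a block, $s_t\le C\|T\|_{1,\infty}\le C\max_{k\in W}u_k$. This gives the counting statement in part 2. In the other direction,
$$U(W,:)=\sum_ts_t\,L(W,W)^{-1}\xi_t\zeta_t^TZ$$
is a sum of boundedly many rank-one matrices, each of norm at most $Cs_t$. If $s_{(j)}$ denotes the $j$-th largest coefficient of the block, it follows that
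$$\sigma_j(U(W,:))\le Cs_{(j)}. \tag{4.1}$$
Taking $j=1$ bounds $u_k$ for every unmarked step. Each marked step has $u_k$ no larger than that of an unmarked step in its stretch. This completes part 2.

For part 3, let $k$ be marked. On one side of $k$, its stretch contains at least $2\nu$ consecutive steps. They lie in a single block $W$ adjacent to $k$. Among them choose $k_1,\dots,k_\nu$ with $k_{i+1}=k_i+2$, and note that $u_{k_i}\ge u_k$.

By Lemma 3.1 with $w=1$, row $k_i$ of $U$ has an entry of modulus at least $u_{k_i}/4$ in column $k_i$ or $k_i+1$. These rows and columns form an upper triangular $\nu\times\nu$ submatrix. It is a diagonal matrix with diagonal entries of modulus at least $u_k/4$, multiplied by a unit triangular matrix with entries of modulus at most $4$. Hence $\sigma_\nu(U(W,:))\ge u_k/C$.

By (4.1), the block $W$ has at least $\nu$ coefficients $s_t\ge u_k/C$. Each block is adjacent to at most two marked steps, so
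$$\#\{k\in\mathcal E:u_k>C\tau\}\le\frac2\nu\,\#\{t:s_t>\tau\}\le\epsilon\,\#\{t:s_t>\tau\}.$$
This proves part 3. ∎
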